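# Planar Multiterminal Cuts with Pair-Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dahlhaus, Johnson, Papadimitriou, Seymour and Yannakakis proved that a minimum $k$-terminal cut of a planar graph can be found in polynomial time for every fixed $k$. We study what remains of this result when the price of cutting an edge depends on which two parts it joins. With edge weights written in binary, the planar problem is NP-hard for one explicit cost matrix on five terminals. It is also NP-hard for a fixed matrix on $O(1/\varepsilon)$ terminals that lies within a factor $1+\varepsilon$ of a metric. For exactly metric costs given as part of the input (the 0-Extension problem), it is NP-hard with $O(\log n)$ terminals. Thus the exponent of the running time, which is $O(\sqrt k)$ for equal costs, cannot be polynomial in $k$ for metric costs unless NP has quasi-polynomial time algorithms.

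## 1. Introduction

An instance of the *Pair-Cost Cut* problem consists of an $n$-vertex graph $G=(V,E)$ with positive edge weights $w$, a set $S\subseteq V$ of $k$ terminals, and a symmetric *cost matrix* $c$ on $S$ that is zero on the diagonal and positive elsewhere. A *labeling* is a map $f:V\to S$ that fixes every terminal. We seek a labeling that minimizes

$$\sum_{uv\in E}w(uv)\,c(f(u),f(v)).$$

The vertices receiving one label need not form a connected subgraph. Throughout the paper, numbers are written in binary.

When the off-diagonal costs are equal, this is the Multiterminal Cut problem of Dahlhaus et al. [5]. When $c$ is a metric, it is Karzanov's *0-Extension* problem [8]. General matrices are considered by Reidl and Wahlström [12]. Unequal costs are natural in the application that motivates [5], the assignment of program modules to processors [15], since some pairs of processors are farther apart than others.

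Theorem 1 of [5] solves planar Multiterminal Cut in time $n^{O(k)}$. Its starting point is that an optimal cut divides a connected plane graph into just $k$ regions, whose arrangement can be guessed. Planarity is untouched by a change of costs, so one may hope that the theorem extends. Our first result shows that it does not, unless P = NP.

**Theorem 1.** There is a fixed $5\times5$ cost matrix, with off-diagonal entries in $\{1,10,30,40,50\}$, for which planar Pair-Cost Cut is NP-hard.

That matrix violates the triangle inequality. Our main construction shows that metric costs also behave very differently from equal costs.

**Theorem 2.**

(a) Planar 0-Extension, with the metric given as part of the input, is NP-hard even when $k=O(\log n)$.

(b) For infinitely many $k$, there is a planar 0-Extension instance with $k$ terminals and treewidth $2^{\Omega(k)}$ whose unique optimal labeling cuts every edge.

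Write $|I|$ for the input length. By (a), an algorithm for planar 0-Extension with running time $|I|^{k^{O(1)}}$ would put NP in quasi-polynomial time. Even running time $|I|^{2^{o(k)}}$ would solve every problem in NP in time $2^{|I|^{o(1)}}$. Part (b) needs no complexity assumption. It shows that the arrangement of the optimal regions can have exponential size and exponential treewidth.

Finally, an arbitrarily small departure from a metric gives hardness for a fixed number of terminals.

**Theorem 3.** For every $0<\varepsilon\le1$, there are a metric $d$ and a fixed cost matrix $c$ on $O(1/\varepsilon)$ terminals such that $d\le c\le(1+\varepsilon)d$ and planar Pair-Cost Cut with matrix $c$ is NP-hard.

These theorems should be compared with the known results for equal costs. Klein and Marx [9] improved the planar running time to $2^{O(k)}n^{O(\sqrt k)}$, which is quasi-polynomial when $k=O(\log n)$. Marx [10] showed that an exponent $o(\sqrt k)$ would contradict the Exponential Time Hypothesis. To our knowledge, his was also the strongest lower bound on the exponent for planar 0-Extension. The planar algorithm has been extended to multicuts on surfaces [3] and to terminals lying on few faces [11].

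For arbitrary input graphs, Karzanov [8] and Hirai [7] determined which graph metrics make 0-Extension tractable. Approximation is studied in [1,2], and [1] gives a constant ratio for planar graphs. The closest precedent for Theorem 1 is the Colored Multiterminal Cut problem of [5, Section 5], which is NP-hard in planar graphs with a fixed number of colors. There, arbitrarily many vertices may be colored in advance. Here each label is prescribed at only one vertex, and the main task is to make the optimum produce further copies of the labels where they are needed.

We use several familiar devices: rapidly decreasing weights, the encoding of computations by tilings [4,17], and a binary counter made of tiles, as in [14]. The folded rings of Section 3.2 are modeled on the binary tiling of the hyperbolic plane.

Section 2 introduces a weighting lemma and proves Theorem 1. Sections 3 and 4 prove Theorems 2 and 3. Section 5 discusses the limits of the results.

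## 2. Complexity for Five Terminals

We use the decision version of the problem, which asks for a labeling of cost at most a given bound. If a construction does not mention the terminal of some label, that terminal is an isolated vertex. It could instead be made a pendant neighbor of another terminal, which adds a constant to every cost. Parallel edges can be merged by adding their weights.

### 2.1. Building an Instance in Stages

We divide the edges into *stages* $E_1,\dots,E_s$ and give stage $i$ a rational *target* $b_i\ge0$. A labeling *meets* a stage if its cost on that stage is at most the target.

**Lemma 2.1.** Suppose that, for each $i<s$, every labeling that meets stages $1,\dots,i-1$ costs at least $b_i$ on stage $i$. Then in polynomial time we can compute new integer weights and a bound $B$ such that a labeling costs at most $B$ if and only if it meets every stage.

**Proof.** Clear denominators, so that all weights, stage costs and targets are integers. Let $Q=1+\sum_i b_i$. Multiply the weights of stage $i$ by $Q^{s-i}$, and put $B=\sum_iQ^{s-i}b_i$. A labeling that meets every stage costs at most $B$.

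Otherwise, let $i$ be the first stage not met. The earlier stages contribute exactly their shares of $B$. Stage $i$ exceeds its share by at least $Q^{s-i}$, while the shares of all later stages total less than $Q^{s-i}$. □

We can therefore analyze each stage on the assumption that the earlier ones have been met.

### 2.2. The Reduction

We use the following matrix. It is unchanged when $L$ and $R$ are exchanged.

| | $L_0$ | $L_1$ | $\ast$ | $R_1$ | $R_0$ |
|---|---|---|---|---|---|
| $L_0$ | 0 | 1 | 50 | 50 | 30 |
| $L_1$ | 1 | 0 | 10 | 40 | 50 |
| $\ast$ | 50 | 10 | 0 | 10 | 50 |
| $R_1$ | 50 | 40 | 10 | 0 | 1 |
| $R_0$ | 30 | 50 | 50 | 1 | 0 |

Our gadgets are paths, which we name by their sequences of edge weights.

**Lemma 2.2.** Let a path have its first vertex labeled $L_y$ and its last vertex labeled $R_z$, where $y,z\in\{0,1\}$.

(a) The $(4,1,4)$-path has minimum cost $30+4(y+z)$, attained only by the interior labels $L_0,R_0$.

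(b) The $(4,1,1,4)$-path has minimum cost $28-4(y+z)$, attained only by the interior labels $L_1,\ast,R_1$.

(c) If $y=1$, the $(10,1)$-path has minimum cost $40$, attained only by the interior label $L_z$.

(d) The $(4,4,4)$-path has minimum cost $120$, $84$ or $80$ when $y+z$ is $0$, $1$ or $2$, respectively.

**Proof.** In (a) and (b), the stated labelings cost at most 38 and 28. Any labeling of cost below 40 gives the first interior vertex an $L$-label and the last an $R$-label. In (a), the middle edge then costs at least 40 unless these labels are $L_0,R_0$. In (b), the two middle edges cost at least 30 unless the interior labels are $L_1,\ast,R_1$.

In (c), the label $L_z$ costs 40 for both values of $z$. The other $L$-label costs at least 50, and the remaining labels cost at least 100.

In (d), before multiplication by 4, a route costs at least 30 unless it passes through $L_1,\ast,R_1$. A route through these labels needs $4-y-z$ edges and has least cost $22-y-z$. It is therefore available exactly when $y+z\ge1$. When $y=z=0$, the direct step costs 30. □

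**Proof of Theorem 1.** We reduce from Vertex Cover in planar graphs, which is NP-complete [6]. Let $F$ be the given graph and $K$ the permitted size of the cover.

We maintain a *tape*: a sequence of vertices such that the graph built so far can be drawn in a half-plane with these vertices, in order, on the boundary line. In every labeling that meets the stages so far, a known prefix of the tape has $L$-labels and the rest has $R$-labels. The gap between the two portions is the *head*. The subscript of a vertex's label is its *bit*. Initially the tape consists of the terminals $L_0$ and $R_0$, and these remain its ends.

The required drawing is preserved if we drop a vertex from the tape, leaving it in the graph. It is also preserved if we join two consecutive tape vertices by new paths and insert interior vertices of one of those paths into the tape. We use these moves in four operations.

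*Insert a constant.* Join the two vertices beside the head by both a $(4,1,4)$-path and a $(4,1,1,4)$-path, as one stage with target 58. By Lemma 2.2(a,b), the minimum is 58 for all bits, and it determines the interior labels. We may insert either the new $L_0,R_0$ vertices or the new $L_1,R_1$ vertices into the tape.

*Move the head.* Let $v$ be the nonterminal immediately to the right of the head. Insert the constant 1 and drop its $R_1$ vertex. Join its $L_1$ vertex to $v$ by a $(10,1)$-path, as a stage with target 40. By Lemma 2.2(c), the interior vertex receives an $L$-label with the bit of $v$. Keep it on the tape, and drop $v$ and the constant. Movement to the left is symmetric.

*Create a variable.* Insert the constant 0 and then the constant 1. Join the new $L_0$ and $L_1$ vertices by a $(1,1)$-path, as a stage with target 1. This is the minimum, and it is attained precisely when the interior vertex has an $L$-label. Its bit is free. Keep it on the tape and drop the four constants.

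*Test two variables.* Join the vertices beside the head by a $(4,4,4)$-path and a $(4,1,4)$-path, as one stage with target 118. Leave the tape unchanged. By Lemma 2.2(a,d), the minimum is 150 if both bits are zero and 118 otherwise.

Every planar graph has a *visibility representation*, computable in polynomial time [13,16]. Its vertices are disjoint horizontal segments, and each edge is a vertical segment that joins the segments of its ends and meets no other vertex segment. Sweep a vertical line across such a representation of $F$. At each abscissa, process the starting segments, then the edges, then the ending segments. Keep on the tape one variable for each segment met by the line, in order. When a segment starts, move the head to the proper gap and create a variable. When it ends, drop the variable. When an edge is reached, its two variables are consecutive, so we can move the head between them and test them.

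In a final stage, with target $K$, add a unit-weight edge from each variable's original vertex to the $L_0$ vertex used to create it. These edges are parallel to existing ones, and their cost is the number of variables with bit 1.

The graph is planar and has polynomial size. All stages can be met exactly when $F$ has a vertex cover of size at most $K$. Lemma 2.1 completes the reduction. □

## 3. Complexity for Metric Costs

The preceding gadgets rely on an indirect route being cheaper than a direct one. Metric costs require a different construction. We reduce from the following problem, in which a finite alphabet $\Sigma$ and relations $\mathcal H,\mathcal V\subseteq\Sigma^2$ are fixed.

**TILING**

INSTANCE: Symbols for row 0 and column 0 of an array indexed by $\{0,\dots,N\}^2$.

QUESTION: Can the array be completed so that all horizontally consecutive pairs lie in $\mathcal H$ and all vertically consecutive pairs lie in $\mathcal V$?

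For suitable $\Sigma,\mathcal H,\mathcal V$, this is NP-complete by the standard tableau argument [4,17]. To obtain this form, fix a nondeterministic polynomial time one-tape machine for satisfiability. Let its first move be deterministic, let it idle after accepting, and give it no move after rejecting. Pad its workspace at both ends with three marked cells that it never visits. Take $\Sigma$ to be the legal $2\times3$ windows of the tableau, and let $\mathcal H,\mathcal V$ express agreement on overlaps. The input then determines row 0, and column 0 is constant.

Our instance has three components. An *amplifier* produces many copies of three labels on the outer face. These copies are used to prescribe the labels on the boundary of a grid. The grid then checks the tiling. We begin with the middle component, because it determines how the labels fit together.

### 3.1. Prescribing a Label

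Let $H$ be a connected graph with positive edge lengths, and let $\rho>0$. Suppose that three vertices $p,q,r$ of $H$, called *ports*, are at pairwise distance at least $2.4\rho$. Let $Z=\{z_1,\dots,z_K\}$ be a metric space with nonzero distances in $[\rho/100,\rho]$. Put $\kappa=\rho/(100K)$, and join $z_i$ to $p,q,r$ by *connectors* of respective lengths

$$\rho+\kappa i,\qquad \rho+\frac{\kappa i^2}{4K},\qquad \rho+\kappa(K-i).$$

Our labels are the points of $V(H)\cup Z$, and $d$ is the resulting shortest-path metric. The graph $H$ only defines distances, so it need not be planar.

Connector lengths lie in $[\rho,1.01\rho]$. Consequently, distances within $Z$ are unchanged and every connector is a shortest path. Two labels of $H$ are either at their original distance or at distance at least $2\rho$.

**Lemma 3.1.** Suppose $c\ge d$, with equality on the connectors. Let $1\le j\le K$. Join a new vertex to vertices labeled $p,q,r$ by edges of weights $1,1,\omega$, where $\omega=1+j/(2K)$. Then its unique cheapest label is $z_j$.

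**Proof.** The cost of $z_i$ is $\kappa(i-j)^2/(4K)$ plus a quantity independent of $i$. Thus $z_j$ is the unique best label in $Z$. Its cost is at most $1.01(2+\omega)\rho<(2+\omega)\rho+\rho/10$.

Now take a label of $H$, with distances $D_p,D_q,D_r$ to the ports. Two of these distances that are both below $2\rho$ are distances in $H$, and so sum to at least $2.4\rho$. It follows that every pair sums to at least $2\rho$. Also, some pair has both members below $2\rho$ or both at least $2\rho$, and that pair sums to at least $2.4\rho$. The cost is at least

$$\left(1-\frac\omega2\right)(D_p+D_q)+\frac\omega2(D_p+D_r)+\frac\omega2(D_q+D_r).$$

Each coefficient is at least $1/4$, so this is at least $(2+\omega)\rho+\rho/10$. □

### 3.2. The Amplifier

Given $J\ge1$, we produce $2^J$ repetitions of $p,q,r$ using $O(J)$ labels. Put $T=20J$ and $h_t=2^{J-\lfloor t/20\rfloor}$.

*The graph.* We construct cycles $C_0,\dots,C_T$, each of which bounds the outer face when it is completed. Every vertex has a *position* on a circle of circumference $36h_0$. The vertices of $C_t$ alternate between *anchors*, spaced $h_t$ apart, and *corners*, midway between them. The 72 vertices of $C_0$ are terminals and have *level* 0.

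Step $t$, for $0\le t<T$, treats every corner $x$ of $C_t$. Let $a,b$ be the anchors before and after $x$.

* If $t\not\equiv19\pmod{20}$, add a path $a,m,b$ outside $C_t$. The vertex $m$ is an anchor of $C_{t+1}$.
* If $t\equiv19\pmod{20}$, add a path $a,u,m,v,b$ outside $C_t$. The vertices $u,v$ are anchors of $C_{t+1}$. We call this a *doubling step*.

The new vertices have level $t+1$, and their positions divide the arc from $a$ to $b$ equally. Join $x$ to each of them by a *spoke*. The new paths form $C_{t+1}$, whose remaining vertices are its corners. The graph stays planar. We call the edges of the cycles *ring edges*.

*The labels.* Two vertices have the same *intended label* if they have the same level $t$ and their positions agree modulo $36h_t$. There are at most 72 labels per level, and the terminals receive distinct labels.

Let $H$ be the multigraph obtained by identifying vertices with the same intended label. Put $\eta_t=10^{-4(t+2)}$, and assign lengths as follows.

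* A ring edge made in step $t$ and spanning an arc of length $e$ has length $e(1+\eta_t)$. For the edges of $C_0$, use $t=-1$, with $h_{-1}=h_0$.
* A spoke $xm$ made in step $t$ has length $h_t/4$.
* Spokes $xu,xv$ made in step $t$ have length $5h_t/16$.

Every edge made in step $t$ has length at least $h_t/4$, and is at least as long as the arc it spans.

The anchors of $C_T$ repeat a sequence of 36 labels $2^J$ times. Take three of these labels, twelve places apart, as the ports. Since $h_T=1$, every label determines a position modulo 36. The ports are therefore at pairwise distance at least 12 in $H$. We may thus define $d$ as in Section 3.1 with $\rho=3$ and any admissible $Z$.

*The weights.* Each new path, with its spokes, forms one stage. In step $t$, put $\mu=100\eta_t$. Path edges have weight 1 and spokes have weight $\mu$. In a doubling step, add $\mu/2$ to the weights of $au$ and $vb$. The target is the cost of the intended labels. The edges of $C_0$ have unit weight and form an initial stage whose target is their constant cost.

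The idea is that the heavy path must follow an almost shortest route from $a$ to $b$. This excludes the older route through $x$. The light spokes then select among the remaining routes.

**Lemma 3.2.** If $a,x,b$ have their intended labels, then the intended labels of the new vertices uniquely minimize the cost of their stage.

**Proof.** Rescale lengths and positions so that $h_t=4$. We use the names $a,x,b,u,m,v$ for the intended labels as well.

Call a walk in the label graph *short* if it starts at level at most $t$ and has length below $4.5$. We have $h_s\ge2$ for all $s\le\min(T,t+20)$. Hence edges within these levels have length at least $1/2$, and any connector incident with them has length at least 6. An edge of $H$ changes the level by at most two. A short walk therefore has at most eight edges, stays within these levels, and uses no connector.

In these levels, a label determines its position modulo 72. Define the *displacement* of a walk as the sum of the signed arcs spanned by its edges. For a short walk, this has absolute value below $4.5$. Thus a short walk between two of $a,x,b,u,m,v$ has displacement equal to the actual difference of their positions.

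Define the *slack* of a traversed edge as its length minus its signed arc. Slacks are nonnegative. On a short walk, a spoke or a backward ring edge has slack at least $1/8$. A ring edge made before step $t$ has slack at least $\eta_{t-1}=100\mu$.

Call a label *fresh* if it belongs to an anchor of $C_t$ or has level greater than $t$. The label $x$ is not fresh. Its only fresh neighbors in $H$ are $a,b$ and the intended labels of the new path's interior. Indeed, any other vertex labeled $x$ is a corner of $C_t$ obtained by a rotation that preserves all fresh labels. Every edge at $x$ has length at least 1, so a walk of two or more edges from $x$ has length at least $3/2$. Consequently,

$$d(x,m)=1,\qquad d(x,u)=d(x,v)=\tfrac54,\qquad d(x,\ell)\ge\tfrac32\ \text{ for every other fresh }\ell. \tag{1}$$

Here $u,v$ occur only in a doubling step. Displacement also gives $d(x,a),d(x,b)\ge2$.

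Now consider labels $m'$, or $u',m',v'$, that cost no more than the intended ones. Write their cost as $\Lambda+\mu\Pi$, where $\Lambda$ is the sum of distances along the path. In an ordinary step $\Pi=d(x,m')$. In a doubling step,

$$\Pi=d(x,m')+\left[d(x,u')+\tfrac12d(a,u')\right]+\left[d(x,v')+\tfrac12d(v',b)\right].$$

Put $\Pi_0=1$ in the first case and $\Pi_0=9/2$ in the second. Comparison with the intended labels gives

$$\Lambda+\mu\Pi\le4+4\eta_t+\mu(\Pi_0+\eta_t). \tag{2}$$

In particular $\Lambda<4+6\mu$. Concatenate shortest paths between consecutive labels to obtain a short walk from $a$ to $b$. Its displacement is 4, so its total slack is below $6\mu$. It therefore uses only forward ring edges made in step $t$ or later, and all its labels are fresh. Moreover $\Lambda\ge4$, so (2) gives $\Pi<\Pi_0+1/20$.

By (1), $d(x,m')\ge1$, and $d(x,m')\ge5/4$ unless $m'=m$. This settles an ordinary step.

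In a doubling step, consider the first bracket in $\Pi$. If $u'=a$, it is at least 2. Otherwise the walk from $a$ to $u'$ starts with a ring edge of step $t$, so $d(a,u')\ge1$. If $u'\notin\{u,m,v\}$, the bracket is then at least 2 by (1). If $u'\in\{m,v\}$, displacement gives $d(a,u')\ge2$, and the bracket is again at least 2. If $u'=u$, it is at least $7/4$. The second bracket is symmetric. Any departure from the intended labels thus gives $\Pi\ge\Pi_0+1/4$, a contradiction. □

### 3.3. The Grid

We shall join grid vertex $(i,j)$ to $(i,j-1)$, $(i-1,j)$ and $(i-1,j-1)$. As in the amplifier, the route through the new vertex must be slightly shorter than the route through the old corner. We cannot afford new labels in every row. Instead, we store a decreasing binary counter in the edge lengths.

Let $g=\lceil\log_2(N+2)\rceil$. A label in $Z$ consists of:

* two *coordinates* in $\mathbb Z_5$;
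* a symbol from $\Sigma$;
* a *state* $(\pi,\beta,\gamma)$, where $0\le\pi<g$ and $\beta,\gamma\in\{0,1\}$.

The state describes a digit position, its digit, and the incoming borrow when 1 is subtracted. We require $\gamma=1$ when $\pi=0$, and we exclude the state $(g-1,0,1)$. For a label $X$ with state $(\pi,\beta,\gamma)$, define

$$R(X)=g2^\pi\beta,\qquad D(X)=-g2^\pi\gamma-\pi.$$

Put $\theta=1/(20g2^g)$. Suppose $X$ has coordinates $(i,j)$ and state $(\pi,\beta,\gamma)$, and $Y$ has state $(\pi',\beta',\gamma')$. We join them in three cases.

* A *right edge* $X\to Y$, of length $1+\theta R(X)$, requires that $Y$ have coordinates $(i,j+1)$, that the symbols form a pair in $\mathcal H$, and that $\pi'=\pi+1\bmod g$. If $\pi'\ne0$, it also requires $\gamma'=\gamma(1-\beta)$.
* A *down edge* $X\to Y$, of length $1+\theta D(X)$, requires that $Y$ have coordinates $(i+1,j)$, that the symbols form a pair in $\mathcal V$, and that $\pi'=\pi$ and $\beta'=\beta\oplus\gamma$.
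* A *diagonal edge*, of length $1/2$, requires only that $Y$ have coordinates $(i+1,j+1)$.

The edges are undirected; the arrows only identify the roles of their ends. Right and down edges have lengths in $[0.95,1.05]$. Give $Z$ the shortest-path metric truncated at 3. It is admissible in Section 3.1 with $\rho=3$.

Whenever $X\to A$ is a down edge and $X\to B$ is a right edge,

$$R(X)+D(X)=R(A)+D(B)+1. \tag{3}$$

For $\pi<g-1$, this follows from $\beta-\gamma=(\beta\oplus\gamma)-2\gamma(1-\beta)$. For $\pi=g-1$, use the same identity with $\gamma(1-\beta)=0$ and $D(B)=-g$.

Call a label *correct at $(i,j)$* if its coordinates are $(i,j)$ modulo 5 and its state is as follows: $\pi=j\bmod g$, the bit $\beta$ is the coefficient of $2^\pi$ in the binary expansion of $2^g-1-i$, and $\gamma=1$ exactly when all lower digits vanish. Since $2^g-1-i\ge1$, this state is allowed. The symbol is unrestricted. Correct states at consecutive grid points satisfy the state conditions for right and down edges.

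**Lemma 3.3.** Let $1\le i,j\le N$, and let $A,B,X$ be correct at $(i,j-1)$, $(i-1,j)$, $(i-1,j-1)$, respectively. For every label $Y$,

$$d(A,Y)+d(Y,B)+\theta\,d(X,Y)\ \ge\ 2+\theta\left(R(A)+D(B)+\tfrac12\right). \tag{4}$$

Equality holds exactly when $Y$ is correct at $(i,j)$, the symbols of $A,Y$ form a pair in $\mathcal H$, and those of $B,Y$ form a pair in $\mathcal V$.

**Proof.** A label with the stated properties is joined to $A,B,X$ by edges that bound the left side by the right side. It remains to show that any $Y$ whose left side is at most the right side has these properties and gives equality.

The right side is below $2.2$. Thus $Y\in Z$, and there is a walk from $A$ through $Y$ to $B$ of length $d(A,Y)+d(Y,B)<2.2$. From $A$ to $B$, the second coordinate minus the first increases by 2 modulo 5. Diagonals preserve this difference, and other edges change it by one. The walk therefore has at least two nondiagonal edges. A third edge of any kind would bring its length to at least $2.4$.

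So the walk is $A,W,B$, where $W$ has coordinates $(i-1,j-1)$ or $(i,j)$. In the first case, (3) makes its length $2+\theta(R(A)+D(B)+1)$, which is too large. In the second case, $A\to W$ is a right edge and $B\to W$ is a down edge. These force $W$ to be correct and to have a compatible symbol. The walk then has length $2+\theta(R(A)+D(B))$, so $d(X,Y)\le1/2$. Since $d(X,A),d(X,B)\ge0.95$ and $d(X,W)=1/2$, we have $Y=W$, and equality holds. □

### 3.4. Assembling the Instance

**Proof of Theorem 2.** Given an instance of TILING, build the amplifier with $J=\lceil\log_2(2N+1)\rceil$, and take $c=d$. Choose $2N+1$ successive triples of vertices with intended labels $p,q,r$ on $C_T$. Attach one new vertex to each triple, in the outer face. In order, call these vertices

$$(N,0),\dots,(1,0),(0,0),(0,1),\dots,(0,N).$$

Each attachment is a stage. Use the weights of Lemma 3.1 to select the correct label bearing the prescribed symbol, and take the cost of that label as the target.

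Add the other grid vertices row by row. For each, use a stage with the three edge weights $1,1,\theta$ of (4) and the right side of (4) as its target. This target depends only on $(i,j)$, not on any symbols. A grid with one diagonal in each square is planar, and its first column and row lie on its outer face in the displayed order. Hence the whole graph is planar.

Lemmas 3.1–3.3 verify the hypothesis of Lemma 2.1. They also show that the labelings meeting every stage correspond bijectively to the completions of the tiling. The construction takes polynomial time, has at least $N^2$ vertices, and uses

$$k\le72(T+1)+100g|\Sigma|=O(\log N)$$

labels. This proves (a).

For (b), use a one-symbol alphabet with both relations nonempty. There is exactly one completion, and hence exactly one labeling of cost at most the bound of Lemma 2.1. It gives different labels to the ends of every edge. The graph contains an $N\times N$ grid, so its treewidth is at least $N=2^{\Omega(k)}$. □

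## 4. Complexity for Fixed Costs Close to a Metric

In Section 3, the number of labels grows because lengths must keep decreasing. A slight violation of the triangle inequality lets them increase slowly instead. The amplifier can then return to its original scale and reuse its labels.

**Proof of Theorem 3.** After decreasing $\varepsilon$ by at most a factor of two, assume that $1/\varepsilon$ is an integer. Put $t^*=112/\varepsilon+1$ and $\lambda_t=10+t\varepsilon/8$, so that $\lambda_{t^*-1}=24$.

The graph $H$ has vertices $(t,i)$, with *row* $0\le t\le t^*$ and *index* $i\in\mathbb Z_{36}$. Its edges are:

* for $t<t^*$, an edge from $(t,i)$ to $(t+1,i)$ of length $\lambda_t$;
* for $t<t^*$, an edge from $(t,i+1)$ to $(t+1,i)$ of length $\lambda_t+1$;
* edges from $(t^*,i)$ to $(0,2i-1)$ and $(0,2i)$, each of length 11.

The ports are $(20,0),(20,12),(20,24)$. A walk of at most eleven edges from row 20 changes the index by at most eleven. The ports are therefore at least 120 apart, and we take $\rho=50$.

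Let $Z=\mathbb Z_5^2\times\Sigma$. Join $(i,j,\sigma)$ to $(i,j+1,\sigma')$ with length 10 when $(\sigma,\sigma')\in\mathcal H$. Join it to $(i+1,j,\sigma')$ with length 11 when $(\sigma,\sigma')\in\mathcal V$. Truncate the shortest-path metric of $Z$ at 30, and define $d$ as in Section 3.1.

Call two labels *adjacent* if they are joined by one of the listed edges or by a connector. Set $c=d$ on adjacent pairs and $c=(1+\varepsilon)d$ on all others. There are $O(1/\varepsilon)$ labels, and $c$ is independent of the tiling instance.

Every listed edge is a shortest path. This is immediate in $Z$, and holds in $H$ because $H$ has no triangles and its edge lengths lie in $[10,25]$. Distinct nonadjacent labels are at distance at least 20. Hence, if $a,b$ are distinct and nonadjacent and $y$ is not a common neighbor of them,

$$c(a,y)+c(y,b)\ge d(a,b)+20\varepsilon. \tag{5}$$

Start with the 36 terminals of row 0 as anchors, placed in cyclic order. In general, the anchors lie on the outer face and repeat the labels of one row in order. We add a path outside each consecutive pair. Each path is a stage whose target is the minimum cost found below.

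*Case 1. The anchors have labels $a=(t,i)$ and $b=(t,i+1)$, with $t<t^*$.*

Add a $(1+\varepsilon/2,1)$-path. The interior label $(t+1,i)$ costs

$$2\lambda_t+1+\varepsilon\lambda_t/2\le2\lambda_t+1+12\varepsilon.$$

For $t>0$, the only other common neighbor is $(t-1,i+1)$. Its cost is greater by $\varepsilon/2-(2+\varepsilon/2)\varepsilon/8>0$. For $t=0$, any other common neighbor lies in row $t^*$ and costs $22+11\varepsilon/2$, which is also greater.

Every edge at $a$ or $b$ has length at least $\lambda_t-\varepsilon/8$. A walk between them with three or more edges thus has length at least $2\lambda_t+10-\varepsilon/4$. Together with the two-edge walks just listed, this gives $d(a,b)\ge2\lambda_t+1-\varepsilon/4$. By (5), every remaining label costs more than $2\lambda_t+1+19\varepsilon$. So $(t+1,i)$ is forced, and the new vertices become the anchors.

*Case 2. The anchors have labels $a=(t^*,i)$ and $b=(t^*,i+1)$.*

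Add a $(1,1,1,1)$-path. The walk

$$a,\ (0,2i),\ (1,2i),\ (0,2i+1),\ b$$

has length 43. We claim that every other walk from $a$ to $b$ is longer. A walk whose first or last edge meets row $t^*-1$ has length at least 45, and a walk using a connector has length at least 50. Thus a walk of length at most 43 starts toward $(0,2i-1)$ or $(0,2i)$, and ends from $(0,2i+1)$ or $(0,2i+2)$. Its middle portion has length at most 21, and so has exactly two edges. Among these choices, only $(0,2i)$ and $(0,2i+1)$ have a common neighbor, and their only one is $(1,2i)$. This proves the claim.

A labeling of the path with cost at most 43 must have $c=d$ on every edge. Consecutive labels are then equal or adjacent, so the displayed labels are forced. Keep the two vertices labeled in row 0 as anchors. We have returned to row 0 with twice as many anchors.

Repeat this cycle $\lceil\log_2(2N+1)\rceil$ times, and then continue to row 20. Attach the boundary of the grid as in Section 3.4, using Lemma 3.1 to prescribe its coordinates and symbols.

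Finally, join each remaining grid vertex $(i,j)$ to its left neighbor with weight $1+\varepsilon/2$ and to its upper neighbor with weight 1. Give this stage target $21+5\varepsilon$. Let $A,B$ be the labels of these two neighbors. They differ in both coordinates, so $d(A,B)\ge21$. A common neighbor of $A,B$ with coordinates $(i,j)$ costs exactly the target. One with coordinates $(i-1,j-1)$ costs $21+11\varepsilon/2$. Every other label costs at least $21+20\varepsilon$ by (5). The stage is therefore met precisely by labels with the right coordinates and a compatible symbol.

The graph is planar and has polynomial size. All stages can be met exactly when the tiling can be completed, and Lemma 2.1 finishes the proof. □

## 5. Remarks and Open Problems

The failure of the planar method comes from regions that contain no terminal. With equal costs, such a region can always be merged into a neighbor at a saving. In our constructions these regions are forced, and they in turn act as terminals for the lighter stages that follow.

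All three reductions use exponentially large edge weights, through Lemma 2.1. We therefore do not obtain hardness for unit or polynomially bounded weights, as [5] does for its NP-hardness results. Does Theorem 2(a) hold with such weights?

In Theorem 2, the metric grows with the instance. The theorem limits how the running time can depend on $k$, and does not assert NP-hardness for any single fixed metric. We do not know whether $o(\log n)$ terminals suffice there. For arbitrary costs, we do not know whether the five terminals of Theorem 1 can be reduced to four.
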